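\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\Val}{\textnormal{\textsc{Value}}}
\newcommand{\Diff}{\textnormal{\textsc{Diff}}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}

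\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Near-Optimal Stochastic Methods for AUC Optimization subject to Fairness Constraints, and the Exact Price of Each Further Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scoring model can be made fair by training it under two constraints that bound a difference of AUCs from both sides. For weakly convex problems of this kind, Yao, Lin and Yang (2023) find a nearly $\epsilon$-stationary point in $\tilde O(\epsilon^{-6})$ stochastic steps. We lower this to $\tilde O(\epsilon^{-4})$ for the same notion of stationarity. Our output is exactly feasible, the noise only needs second moments, and the surrogate loss need not be quadratic. We also show that $\Omega(\epsilon^{-4})$ data points are necessary, even for a linear model with two features. The upper bound is a case of a general result: with $m\geq2$ noisy weakly convex constraints, the oracle complexity is $\tilde\Theta(\epsilon^{-5+4/(m+2)})$. Two is therefore the largest number of constraints for which the unconstrained rate can be kept. If a sample may be evaluated repeatedly, $\tilde O(\epsilon^{-4})$ samples suffice for every fixed $m$. The method guesses the constraint values in a multiscale search instead of estimating them accurately.
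\end{abstract}

\section{INTRODUCTION}
Risk scores guide decisions on loans, bail and medical care, and the threshold applied to a score is often fixed only after training. Fairness metrics built from the area under the ROC curve (AUC) suit this situation because they involve no threshold \citep{kallus,vogel}. \citet{yao} train a model by optimizing a surrogate of its AUC under two constraints that control such a metric. Their methods read one data point at a time. For a weakly convex problem, their Theorem~2 gives a nearly $\epsilon$-stationary point after $\tilde O(\epsilon^{-6})$ steps.\footnote{The notation $\tilde O$ hides powers of $\ln(1/\epsilon)$ and $\ln(1/\delta)$, where $\delta$ is the failure probability.}

Without functional constraints, $O(\epsilon^{-4})$ steps are enough \citep{davis}. The gap comes from the constraint values. Near stationarity is sensitive to errors of order $\epsilon^2$ in these values, and one estimate of that accuracy costs $\epsilon^{-4}$ samples. A proximal method pays this price in each of its $\epsilon^{-2}$ iterations.

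In this paper, we show that the price has to be paid only once, up to logarithmic factors. Our method keeps coarse estimates of the constraint values and tries the finer values that are compatible with them. Descent under a wrong guess is still useful if it lasts long enough. When all guesses stop producing descent, one of them was right, and a single accurate pass locates it. The resulting complexity for the problem of \citet{yao} is $\tilde O(\epsilon^{-4})$ (Corollary~\ref{cor:auc}), and we prove a matching lower bound within the same family of problems (Theorem~\ref{thm:auclower}). The method also covers non-quadratic losses, which they left for future work.

The number of constraints matters. With $m\geq2$ constraints, our method makes $\tilde O(\epsilon^{-5+4/(m+2)})$ oracle calls (Theorem~\ref{thm:main}), and we prove that no method has a smaller exponent (Theorems~\ref{thm:auclower} and~\ref{thm:lower}). The optimal exponents for $m=2,3,4$ are thus $4$, $21/5$ and $13/3$. The extra cost for $m\geq 3$ can be paid in computation alone: by reusing samples, the amount of data stays $\tilde O(\epsilon^{-4})$ (Theorem~\ref{thm:reuse}).

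\section{RELATED WORKS}
The notion of stationarity we study comes from the proximal methods of \citet{ma} and \citet{boob}, whose complexity with stochastic weakly convex constraints is of order $\epsilon^{-6}$. \citet{yao} combine the former method with the min-max form of the quadratic AUC loss due to \citet{ying}. The switching method of \citet{huang} and the penalty method of \citet{liu} use $O(\epsilon^{-4})$ subgradients, but need $\tilde O(\epsilon^{-8})$ and $O(\epsilon^{-6})$ constraint values, respectively. The single-loop method of \citet{yang25} has complexity $O(\epsilon^{-6})$. The best total complexity we know for this problem class is the $\tilde O(\epsilon^{-5})$ bound of \citet{chen}. It concerns a weaker target, in which feasibility and complementarity hold to order $\epsilon$. Our exponent is below $5$ for every fixed $m$.

Under smoothness of the sample functions and further regularity conditions, $O(\epsilon^{-3})$ bounds are given by \citet{cui} and \citet{tang}; see \citet{curtis} for a recent comparison of assumptions and criteria. These bounds concern KKT residuals of order $\epsilon$. By Theorem~\ref{thm:auclower}, they cannot extend to the criterion used here. For unconstrained problems, the order $\epsilon^{-4}$ is optimal \citep{arjevani,li}.

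Several of our tools are borrowed. Exact penalties were applied to this class by \citet{liu} and \citet{yang25}, who also estimate changes of the constraint values in the spirit of \citet{fang}. Representing such a change by a subgradient at a random point of a segment follows \citet{zhang} and \citet{cutkosky}. Pairing a data point with a single stored one is due to \citet{yang21}. The proof of Theorem~\ref{thm:lower} uses the chains with hidden directions of \citet{carmon} and the Bernoulli noise of \citet{arjevani}. What we add is the search over guesses with its amortized analysis, and hard instances that match it.

\section{PRELIMINARIES}
\label{sec:prelim}
A data point $\vz=(\vxi,\zeta,\gamma)$ consists of features $\vxi$, a label $\zeta\in\{\pm1\}$ and a sensitive attribute $\gamma\in\{\pm1\}$. The score is $h_\vw(\vxi)$, where $\vw$ lies in a compact convex set $\mathcal W$. For a loss $\ell$, independent data points $\vz,\vz'$ and sets $\cG,\cG'$ of positive probability, let
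\[
\cL_{\cG,\cG'}(\vw):=\E\big[\ell(h_\vw(\vxi)-h_\vw(\vxi'))\,\big|\,\vz\in\cG,\vz'\in\cG'\big].
\]
Let $\mathcal D_\pm=\{\zeta=\pm1\}$, and let four sets $\cG_1,\cG_1',\cG_2,\cG_2'$ specify the fairness metric. For instance, intra-group pairwise fairness takes $\cG_1,\cG_1'$ to be the positive and negative points with $\gamma=1$, and $\cG_2,\cG_2'$ to be those with $\gamma=-1$. The problem of \citet{yao} is
\begin{equation}
\label{eq:auc}
\min\ \cL_{\mathcal D_+,\mathcal D_-}\quad\text{s.t.}\quad
\cL_{\cG_1',\cG_1}+\cL_{\cG_2,\cG_2'}\leq1+\kappa,\qquad
\cL_{\cG_2',\cG_2}+\cL_{\cG_1,\cG_1'}\leq1+\kappa.
\end{equation}
We call this the \emph{pairwise form}. For $\ell(t)=c_1(t-c_2)^2$, they solve a \emph{min-max form} instead. Once its inner maximizations are carried out, each of the five terms $\cL_{\cG,\cG'}$ is replaced by
\begin{equation}
\label{eq:Q}
\cL_{\cG,\cG'}(\vw)+c_1\big(a-\E[h_\vw|\cG]\big)^2+c_1\big(b-\E[h_\vw|\cG']\big)^2,
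\end{equation}
with its own variables $a,b$ in a large enough compact interval $\mathcal I$.\footnote{Their Lemma~1 displays the term $\alpha^2$ where its proof gives $c_1\alpha^2$, and we follow the proof. We read their assumptions as referring to the sets that occur in \eqref{eq:auc} and to $\alpha\in\mathcal I$.} Both forms are instances, with $m=2$, of
\begin{equation}
\label{eq:general}
\min_{\vx\in\X}f_0(\vx)\quad\text{s.t.}\quad g_i(\vx)\leq0,\quad i=1,\dots,m,
\end{equation}
where $\X$ is closed and convex. We write $g:=\max_ig_i$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}
\label{as:wc}
The functions $f_0,g_1,\dots,g_m$ are $\rho$-weakly convex and $G$-Lipschitz on $\X$. A point $\vx^{(0)}\in\X$ is given with $g(\vx^{(0)})\leq\epsilon^2$ and $f_0(\vx^{(0)})-\inf_\X f_0\leq\Delta$.
\end{assumption}

Here $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. A subgradient of $f$ at $\vx$ is a vector $\vv$ with $f(\vy)\geq f(\vx)+\vv^\top(\vy-\vx)-\frac\rho2\|\vy-\vx\|^2$ for all $\vy\in\X$.

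\begin{assumption}
\label{as:oracle}
An oracle call at $\vx\in\X$ draws a fresh independent sample. It returns unbiased estimates of all $g_i(\vx)$, each with variance at most $\sigma^2$. It also returns an unbiased estimate of a subgradient of each of $f_0,g_1,\dots,g_m$, with second moment at most $G^2$.
\end{assumption}

\begin{assumption}[Uniform Slater Condition]
\label{as:slater}
There are $\hat\rho>\rho$ and $\nu>0$ such that, for every $\vx\in\X$ with $g(\vx)\leq\epsilon^2$, some $\vy\in\X$ satisfies $g(\vy)+\frac{\hat\rho}2\|\vy-\vx\|^2\leq-\nu$.
\end{assumption}

We treat $m,\rho,\hat\rho,G,\sigma,\nu,\Delta$ as constants, and $\epsilon$ is always smaller than a threshold determined by them. No bound depends on the dimension. Our target is the one in Theorem~2 of \citet{yao}.

\begin{definition}
\label{def:stat}
A point $\vx\in\X$ is \textbf{nearly $\epsilon$-stationary} if the strongly convex problem
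\begin{equation}
\label{eq:prox}
\min_{\vy\in\X}\ f_0(\vy)+\tfrac{\hat\rho}2\|\vy-\vx\|^2\quad\text{s.t.}\quad g_i(\vy)+\tfrac{\hat\rho}2\|\vy-\vx\|^2\leq0,\quad i=1,\dots,m,
\end{equation}
has a solution $\widehat\vx$ with $\|\widehat\vx-\vx\|\leq\epsilon$.
\end{definition}

When the multipliers of \eqref{eq:prox} are bounded, as they are at the output of our method, $\widehat\vx$ is a feasible point with stationarity residual $O(\epsilon)$ and complementarity residual $O(\epsilon^2)$.

\begin{remark}
\label{rem:oracle}
The hypotheses of Theorem~2 in \citet{yao} imply ours. Assumptions~\ref{as:wc} and~\ref{as:slater} follow from their Assumption~4, their choice of starting point and the compactness of $\X$. For Assumption~\ref{as:oracle}, put $\pi_\cG(\vz)=\mathbb I_\cG(\vz)/\Pr(\cG)$, with $\Pr(\cG)$ known as in their work, and
\[
Y(\vz)=h_\vw(\vxi)(\pi_\cG-\pi_{\cG'}),\qquad
F(\vz)=c_1\big[c_2^2-2c_2Y(\vz)+(h_\vw(\vxi)-a)^2\pi_\cG+(h_\vw(\vxi)-b)^2\pi_{\cG'}\big].
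\]
Then \eqref{eq:Q} equals $\E F+c_1(\E Y)^2$. Two consecutive data points $\vz',\vz$, from any groups, give the unbiased value $F(\vz)+c_1Y(\vz')Y(\vz)$ and gradient $\nabla F(\vz)+2c_1Y(\vz')\nabla Y(\vz)$. Only the scalars $Y(\vz')$ are kept between the two arrivals. By independence, these estimates have bounded second moments whenever $F,Y,\nabla F,\nabla Y$ do, which is weaker than their sub-Gaussian Assumption~2.

For the pairwise form with a general loss, each term is sampled by waiting for a point of $\cG$ and then for a later point of $\cG'$. This stores one data point and reads $O(1/p_{\min})$ points in expectation, where $p_{\min}$ is the least probability of a set in \eqref{eq:auc}. Weak convexity and the moment bounds hold, for example, for the hinge, logistic and sigmoid losses with a smooth model and bounded features.
\end{remark}

\section{CONVEX CASE}
In this section, we determine what can be hoped for. In the convex case, \citet{yao} reach a relative objective gap of $\epsilon$ in $\tilde O(\epsilon^{-2})$ steps. Near stationarity is much more expensive, even when the problem is smooth and low-dimensional and computation is free.

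\begin{theorem}
\label{thm:auclower}
Fix $\hat\rho>0$. Consider either form of \eqref{eq:auc} with intra-group pairwise fairness, $h_\vw(\vxi)=\vw^\top\vxi$, $\mathcal W$ the unit disc in $\R^2$, $\mathcal I=[-1,1]$, $\ell(t)=\frac12(t-1)^2$ and $\kappa=\frac1{32}$. For each small $\epsilon$, there are two data distributions with $\|\vxi\|\leq1$ such that:
\begin{itemize}
\item Under both, the problem is convex and Assumptions~\ref{as:wc}--\ref{as:slater} hold with constants independent of $\epsilon$.
\item If a procedure maps $n$ independent data points to a nearly $\epsilon$-stationary point with probability at least $2/3$ under both, then $n=\Omega(\epsilon^{-4})$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:auclower}. The two constraint boundaries cross at an angle of order $\epsilon$, so a change of order $\epsilon^2$ in the distribution moves the solution by order $\epsilon$.

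\section{WEAKLY-CONVEX CASE}
In this section, we present a method for \eqref{eq:general} with $m\geq2$ under Assumptions~\ref{as:wc}--\ref{as:slater}. Define the constants
\[
R=\frac{2G}{\hat\rho},\quad d_0=\min\Big\{R,\frac\nu{6G}\Big\},\quad v_0=\frac{\nu d_0}{8R},\quad
\beta=\max\Big\{\frac{16GR}\nu,\frac{\Delta+1}{v_0}\Big\},\quad L=(1+\beta)\hat\rho.
\]
The step length is $\tau=(\hat\rho-\rho)\epsilon/(2L)=\Theta(\epsilon)$, and the unit of descent is $\theta=L\tau^2/50=\Theta(\epsilon^2)$. Let $\vq(\vx)\in\R^m$ have entries $q_i(\vx)=\beta g_i(\vx)+16\theta$, and let $H(\vu)=\max\{0,u_1,\dots,u_m\}$. For an \emph{offset} $\ve\in\R^m$, we define a penalty function and its local gap by
\[
\Phi_\ve(\vx):=f_0(\vx)+H(\vq(\vx)+\ve),\qquad
\Gamma_\ve(\vx):=\max_{\vy\in\X,\ \|\vy-\vx\|\leq\tau}\Big\{\Phi_\ve(\vx)-\Phi_\ve(\vy)-\tfrac L2\|\vy-\vx\|^2\Big\}.
\]
Since $H$ is $1$-Lipschitz in the maximum norm,
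\begin{equation}
\label{eq:shift}
|\Phi_\ve-\Phi_{\ve'}|\leq\|\ve-\ve'\|_\infty,\qquad|\Gamma_\ve-\Gamma_{\ve'}|\leq2\|\ve-\ve'\|_\infty.
\end{equation}
Our iterates need not be $\epsilon^2$-feasible, so Assumption~\ref{as:slater} has to be carried along their path. We call $\vx\in\X$ \emph{regular} if some $\bar\vy\in\X$ satisfies $\|\bar\vy-\vx\|\leq2R$ and $g(\bar\vy)+\frac{\hat\rho}2\|\bar\vy-\vx\|^2\leq-\nu/2$. All lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}
\label{lem:regular}
(a) The point $\vx^{(0)}$ is regular. If $\vx$ is regular and $g(\vx)\leq v_0$, then every point of $\X$ within distance $\tau$ of $\vx$ is regular. (b) If $\vx$ is regular and $\Gamma_\vo(\vx)\leq5\theta$, then $\vx$ is feasible and nearly $\epsilon$-stationary.
\end{lemma}

The method accesses the oracle through three subroutines. The third takes a \emph{guess} $\vu$ of $\vq(\vx)$ and acts as if the guess were exact.

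\begin{lemma}
\label{lem:sub}
Given $\delta'\in(0,1/2)$, the following subroutines can be implemented so that each run is correct with probability at least $1-\delta'$. The stated numbers of oracle calls omit a factor $O(\ln^2(1/\delta'))$.
\begin{itemize}
\item $\Val(\vx,\eta)$ estimates $\vq(\vx)$ within $\eta$ in the maximum norm, using $1+\eta^{-2}$ calls.
\item $\Diff(\vx,\vy,\eta)$ estimates $\vq(\vy)-\vq(\vx)$ within $\eta$ in the maximum norm, using $1+\|\vy-\vx\|^2\eta^{-2}$ calls.
\item $\Probe(\vx,\vu)$ uses $\epsilon^{-2}$ calls and returns either a point $\vy\in\X$ with $\|\vy-\vx\|\leq\tau$ or the word ``stuck''. With $\ve=\vu-\vq(\vx)$, correctness means $\Phi_\ve(\vy)\leq\Phi_\ve(\vx)-\theta$ in the first case and $\Gamma_\ve(\vx)\leq4\theta$ in the second.
\end{itemize}
\end{lemma}

These costs suggest why $m=2$ is special. For the price of $k$ probes, $\Diff$ measures the change of $\vq$ over $k$ steps to accuracy about $\sqrt k\,\theta$. This leaves about $k^{m/2}$ guesses at resolution $\theta$, and for $m=2$ we can afford to try each once. The difficulty is that the correct guess changes as we move, and that each switch between guesses can undo earlier descent. We handle both by a recursion with parameters
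\[
J=\Big\lceil\frac{2\log_2(1/\epsilon)}{m+2}\Big\rceil,\qquad k_j=2^{(m+2)j/2},\qquad r_j=\frac\theta{12}\Big(\frac{2J}{J+1}\Big)^j,\qquad\eta_j=\frac{r_j}{4J},\qquad 0\leq j\leq J.
\]
They satisfy
\begin{equation}
\label{eq:radii}
r_{j-1}=\tfrac12r_j+2\eta_j,\qquad\tfrac13\,2^jr_0\leq r_j\leq2^jr_0,\qquad k_j\geq4^j,\qquad k_J=\Theta(1/\epsilon).
\end{equation}

\begin{algorithm}[t]
\caption{$\Search_j(\vx,\vu)$}
\label{alg:search}
\begin{algorithmic}[1]
\If{$j=0$}
\State Run $\Probe(\vx,\vu)$. \textbf{return} $(\vy,1)$ if it gives $\vy$, and $(\vx,0)$ if it is stuck.
\EndIf
\State $\vy\gets\vx$, $t\gets0$
\For{$\vs\in\{-1,1\}^m$}
\Repeat
\State $\vu'\gets\vu+\Diff(\vx,\vy,\eta_j)+\frac12r_j\vs$\label{line:guess}
\State $(\vy',t')\gets\Search_{j-1}(\vy,\vu')$
\If{$t'\geq3^{j-1}$} $\vy\gets\vy'$, $t\gets t+t'$\label{line:keep}
\EndIf
\If{$t\geq k_j$} \textbf{return} $(\vy,t)$
\EndIf
\Until{$t'<k_{j-1}$}
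\State Record the last call of $\Search_{j-1}$, with its input and its own records, as the \emph{$\vs$-child}.
\EndFor
\State \textbf{return} $(\vy,t)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Multiscale Guessing Method}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\vx^{(0)}$, $\epsilon$ and $\delta\in(0,1)$. All subroutines use $\delta'=\delta\epsilon^3$. Set $\vx\gets\vx^{(0)}$.
\Repeat
\State $(\vx,t)\gets\Search_J(\vx,\Val(\vx,r_J))$\Comment{one round}
\Until{$t<k_J$}
\State Let $C_J$ be the last call of $\Search_J$.
\For{$j=J,\dots,1$}
\State Let $(\vx_j,\vu_j)$ be the input of $C_j$, and set $\tilde\ve=\vu_j-\Val(\vx_j,\eta_j)$.
\State Choose $\vs\in\{-1,1\}^m$ with $s_i\tilde e_i\leq0$ for all $i$, and let $C_{j-1}$ be the $\vs$-child of $C_j$.
\EndFor
\State \textbf{Output:} the input point of $C_0$.
\end{algorithmic}
\end{algorithm}

A call of Algorithm~\ref{alg:search} has \emph{level} $j$ and \emph{offset} $\ve=\vu-\vq(\vx)$, which the algorithm does not know. Its counter $t$ is the number of steps it has kept. The call \emph{succeeds} if it returns $t\geq k_j$, and \emph{fails} otherwise. A failed call of positive level has a failed $\vs$-child for every $\vs$.

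Line~\ref{line:keep} is the key step. It keeps the progress of a failed subcall whenever that progress reaches $3^{j-1}$ steps. This threshold grows faster than the loss from switching guesses, which is of order $2^j$ units of descent. It grows more slowly than $k_j\geq4^j$, so little work is discarded. The next two lemmas express these two facts.

\begin{lemma}
\label{lem:descent}
Let $\Search_j(\vx,\vu)$ have offset $\ve$ and return $(\vy,t)$. Then $t\leq2k_j$ and $\|\vy-\vx\|\leq t\tau$. If all its subroutines are correct, then $\Phi_\ve(\vy)\leq\Phi_\ve(\vx)-\theta t/2$, and the input point $\vx'$ of every call nested in it satisfies $\Phi_\ve(\vx')\leq\Phi_\ve(\vx)+2\sum_{i<j}r_i$.
\end{lemma}

\begin{lemma}
\label{lem:count}
One call of $\Search_J$ contains $O(J\,2^{m(J-j)})$ calls of level $j$.
\end{lemma}

Algorithm~\ref{alg:main} repeats the search until it fails. It then follows the recorded failures down to a stuck probe whose guess was accurate. Its guarantee is our main result, proved in Appendix~\ref{app:main}.

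\begin{theorem}
\label{thm:main}
Let $m\geq2$ and let Assumptions~\ref{as:wc}--\ref{as:slater} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:main} makes
\[
\tilde O\big(\epsilon^{-5+\frac4{m+2}}\big)
\]
oracle calls and outputs a feasible and nearly $\epsilon$-stationary point of \eqref{eq:general}.
\end{theorem}

Taking $m=2$ and using Remark~\ref{rem:oracle} and Theorem~\ref{thm:auclower}, we obtain the following.

\begin{corollary}
\label{cor:auc}
Under the hypotheses of Theorem~2 in \citet{yao}, a feasible and nearly $\epsilon$-stationary point of the min-max form of \eqref{eq:auc} is found with probability at least $1-\delta$ from $\tilde O(\epsilon^{-4})$ data points, each read and processed once. The same bound holds for the pairwise form with any loss for which Assumptions~\ref{as:wc}--\ref{as:slater} hold, with $p_{\min}$ treated as a constant. In both forms, the exponent $4$ is optimal.
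\end{corollary}

\section{MORE THAN TWO CONSTRAINTS}
Imposing several fairness metrics at once gives $m>2$, and the exponent in Theorem~\ref{thm:main} then exceeds $4$. In this section, we show that this growth is unavoidable under Assumptions~\ref{as:wc}--\ref{as:slater}. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
For each $m\geq3$, there are constants $\rho,G,\sigma,\Delta$ with the following property. Fix $\hat\rho>\rho$ and put $\nu=1/(4m\hat\rho)$. There is $c>0$ such that, for each small $\epsilon$, every randomized algorithm making at most $c\,\epsilon^{-5+4/(m+2)}$ oracle calls outputs a nearly $\epsilon$-stationary point with probability at most $1/4$ on some instance satisfying Assumptions~\ref{as:wc}--\ref{as:slater}.
\end{theorem}

In a learning problem, a stored sample can be evaluated at many points, which Assumption~\ref{as:oracle} does not allow. Different guesses can then share their data. The next theorem is proved in Appendix~\ref{app:reuse}.

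\begin{theorem}
\label{thm:reuse}
Let $m\geq2$, let Assumptions~\ref{as:wc}--\ref{as:slater} hold, and suppose that the oracle can also be evaluated on previously drawn samples. With probability at least $1-\delta$, a feasible and nearly $\epsilon$-stationary point can be found from $\tilde O(\epsilon^{-4})$ samples, each evaluated $O(\epsilon^{-m/2})$ times.
\end{theorem}

This number of samples is optimal up to logarithmic factors for every $m\geq2$, by Theorem~\ref{thm:auclower} with one constraint repeated.

\section{CONCLUSION AND LIMITATION}
We have shown that $\tilde\Theta(\epsilon^{-4})$ data points are necessary and sufficient for near stationarity in weakly convex AUC optimization under an AUC-based fairness requirement. For general problems with $m\geq2$ constraints, the optimal exponent is $5-4/(m+2)$ for independent oracle calls and $4$ for reusable samples.

Our results are theoretical, and we report no experiments. The constants and logarithmic factors are not optimized, and the constants grow exponentially with $m$. The method projects onto intersections of $\X$ with balls and, for $m=2$, stores $O(1/\epsilon)$ iterates. The instances in Theorem~\ref{thm:lower} have an unbounded domain and are not AUC problems, so special structure may permit faster methods when $m\geq3$. Finally, as in \citet{yao}, feasibility refers to the surrogate constraints.

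\appendix

\section{TECHNICAL LEMMAS AND THEIR PROOFS}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:regular}}
\textbf{Part (a).} Let $g(\vx')\leq\epsilon^2$. The point $\vy$ that Assumption~\ref{as:slater} provides for $\vx'$ can be taken within distance $R$ of $\vx'$. Indeed, if $g(\vx')\leq-\nu$, take $\vy=\vx'$. Otherwise,
\[
\tfrac{\hat\rho}2\|\vy-\vx'\|^2\leq-\nu-g(\vy)\leq g(\vx')-g(\vy)\leq G\|\vy-\vx'\|.
\]
If $\|\vx-\vx'\|\leq d_0$, then $\|\vy-\vx\|\leq2R$ and $\frac{\hat\rho}2(\|\vy-\vx\|^2-\|\vy-\vx'\|^2)\leq\frac{\hat\rho}2\cdot3Rd_0=3Gd_0\leq\nu/2$. Hence every point of $\X$ within $d_0$ of an $\epsilon^2$-feasible point is regular. This includes $\vx^{(0)}$.

Now let $\vx$ be regular with witness $\bar\vy$. The function $\tilde g=g+\frac{\hat\rho}2\|\cdot-\vx\|^2$ is convex, so $\vy_s=\vx+s(\bar\vy-\vx)$ satisfies
\begin{equation}
\label{eq:segment}
g(\vy_s)\leq\tilde g(\vy_s)\leq(1-s)g(\vx)-s\nu/2,\qquad\|\vy_s-\vx\|\leq2Rs\qquad(0\leq s\leq1).
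\end{equation}
If $g(\vx)\leq v_0$, then $s=2v_0/\nu\leq1/4$ gives a feasible point within $d_0/2$ of $\vx$. Since $\tau\leq d_0/2$ for small $\epsilon$, the claim follows.

\textbf{Part (b).} Write $\omega=16\theta$, so that $\Phi_\vo=f_0+[\beta g+\omega]_+$. Suppose $g(\vx)>0$, and take $s=2\omega/(\beta\nu)$ in \eqref{eq:segment}. Then $\beta g(\vy_s)\leq\beta g(\vx)-\omega$, so the penalty term drops by at least $\omega$. Also $\|\vy_s-\vx\|\leq\omega/(4G)$, so $f_0$ rises by at most $\omega/4$. Because $\omega=\Theta(\epsilon^2)$, for small $\epsilon$ we have $s\leq1$, $\|\vy_s-\vx\|\leq\tau$ and $\frac L2\|\vy_s-\vx\|^2\leq\omega/4$. Thus $\Gamma_\vo(\vx)\geq\omega/2=8\theta$, a contradiction. So $\vx$ is feasible.

Let $\tilde f=f_0+\frac{\hat\rho}2\|\cdot-\vx\|^2$. Problem \eqref{eq:prox} minimizes $\tilde f$ subject to $\tilde g\leq0$, and $\bar\vy$ is a Slater point. It therefore has a solution $\widehat\vx$ and a multiplier $\lambda\geq0$ with $\tilde f(\widehat\vx)\leq\tilde f+\lambda\tilde g$ on $\X$. We have $\tilde f(\bar\vy)\leq f_0(\vx)+6GR$ and $\tilde f(\widehat\vx)\geq f_0(\vx)-GR/4$, whence $\lambda\leq13GR/\nu\leq\beta$. It follows that $\widehat\vx$ minimizes $P=\tilde f+\beta[\tilde g]_+$ on $\X$. This function is $(\hat\rho-\rho)$-strongly convex.

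Suppose $D:=\|\widehat\vx-\vx\|>\epsilon$. Since $\tau\leq\epsilon$, the point $\vy=\vx+\frac\tau D(\widehat\vx-\vx)$ lies in $\X$, and
\[
P(\vx)-P(\vy)\geq\frac\tau D\big(P(\vx)-P(\widehat\vx)\big)\geq\frac{(\hat\rho-\rho)\tau D}2\geq L\tau^2.
\]
Moreover, $\Phi_\vo(\vx)\geq P(\vx)$ and $\Phi_\vo(\vy)\leq P(\vy)+\omega$. Hence $\Gamma_\vo(\vx)\geq L\tau^2/2-\omega=9\theta$, again a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:sub}}
The median of means estimates the mean of a variable of variance at most $V^2$ within $\eta$, with probability $1-\delta'$, from $O((1+V^2/\eta^2)\ln(1/\delta'))$ copies. Applying it to each coordinate gives $\Val$.

Let $f$ be one of $f_0,g_1,\dots,g_m$. The function $s\mapsto f(\vx+s(\vy-\vx))$ is Lipschitz on $[0,1]$. At an interior point of differentiability, the subgradient inequality in both directions shows that its derivative is $\vv^\top(\vy-\vx)$ for every subgradient $\vv$ at $\vx+s(\vy-\vx)$. Draw $s$ uniformly and let $\tilde\vv$ be the oracle's subgradient there. Then $\tilde\vv^\top(\vy-\vx)$ has mean $f(\vy)-f(\vx)$ and second moment at most $G^2\|\vy-\vx\|^2$. The median of means now gives $\Diff$.

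For $\Probe$, put $u_0=0$ and $q_0\equiv0$. For $0\leq i\leq m$, define the convex function
\[
M_i(\vy)=f_0(\vy)-f_0(\vx)+q_i(\vy)-q_i(\vx)+u_i-H(\vu)+\tfrac L2\|\vy-\vx\|^2.
\]
Then $M:=\max_iM_i$ equals $\Phi_\ve(\cdot)-\Phi_\ve(\vx)+\frac L2\|\cdot-\vx\|^2$. Its minimum over $\mathcal B=\{\vy\in\X:\|\vy-\vx\|\leq\tau\}$ is $-\Gamma_\ve(\vx)$. An index with $u_i-H(\vu)<-2\beta G\tau$ never attains the maximum on $\mathcal B$, and we discard it. Minimizing $M$ is the saddle problem for $\sum_i\pi_iM_i(\vx+\tau\vv)$, where $\vv\in(\mathcal B-\vx)/\tau$ and $\pi$ is a probability vector on the remaining indices. Both domains have diameter at most $2$. By the previous paragraph, $O(1)$ oracle calls give unbiased subgradients in $\vv$ and gradients in $\pi$ with second moment $O(\tau^2)$.

We use the following result of \citet[Section~3.1]{njls}. For a convex-concave function on compact convex domains of diameter $O(1)$, given unbiased subgradients with second moment at most $V^2$, the averaged output of $n$ projected stochastic descent-ascent steps has expected duality gap $O(V/\sqrt n)$. With $n=O(\tau^2/\theta^2)=O(\epsilon^{-2})$, Markov's inequality shows that the output minimizes $M$ within $\theta$ with probability at least $1/2$.

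Repeat this $\lceil\log_2(2/\delta')\rceil$ times, and estimate $M$ within $\theta$ at each output by the median of means. With probability at least $1-\delta'$, some output is $\theta$-optimal and all estimates are accurate. Let $\vy$ have the least estimate $\tilde M$. If $\tilde M\leq-2\theta$, return $\vy$, for which $M(\vy)\leq-\theta$. Otherwise return ``stuck''. In that case $\min_{\mathcal B}M\geq\tilde M-2\theta>-4\theta$.\qed

\subsection{Proof of Lemma~\ref{lem:descent}}
We use induction on $j$. The bound $\|\vy-\vx\|\leq t\tau$ holds throughout a call by the triangle inequality. For $j\geq1$, the counter stays below $k_j+2k_{j-1}\leq2k_j$.

Let $\theta_j=\theta-2\sum_{i<j}r_i3^{-i}$. By \eqref{eq:radii}, $\theta_j\geq\theta-6r_0=\theta/2$. We prove that, throughout a call of level $j$,
\begin{equation}
\label{eq:invariant}
\Phi_\ve(\vy)\leq\Phi_\ve(\vx)-\theta_jt.
\end{equation}
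For $j=0$, this is the guarantee of $\Probe$. For $j\geq1$, line~\ref{line:guess} shows that the offset $\ve'=\vu'-\vq(\vy)$ of a subcall with sign vector $\vs$ satisfies
\begin{equation}
\label{eq:child}
\big\|\ve'-\ve-\tfrac12r_j\vs\big\|_\infty\leq\eta_j,\qquad\text{and hence}\qquad\|\ve'-\ve\|_\infty\leq r_{j-1}.
\end{equation}
Its result is kept only if $t'\geq3^{j-1}$. In that case, \eqref{eq:shift} and the induction hypothesis give
\[
\Phi_\ve(\vy')-\Phi_\ve(\vy)\leq-\theta_{j-1}t'+2r_{j-1}\leq-\theta_jt'.
\]
This proves \eqref{eq:invariant}. Finally, let $\vx'$ be the input point of a subcall started at $\vy$, or of a call nested in that subcall. By induction, $\Phi_{\ve'}(\vx')-\Phi_{\ve'}(\vy)\leq2\sum_{i<j-1}r_i$. Replacing $\ve'$ by $\ve$ costs at most $2r_{j-1}$, and $\Phi_\ve(\vy)\leq\Phi_\ve(\vx)$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}
Let $Q=2^m\geq4$. Let $n_j$ be the number of calls of level $j$, and let $T_j$ be the sum of the counters they return. Thus $n_J=1$ and $T_J\leq2k_J$.

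A call of level $j+1$ has at most $Q$ failed subcalls. Each successful subcall is kept and adds at least $k_j$ to its counter. Each discarded subcall has failed and has a counter below $3^j$. Therefore
\begin{equation}
\label{eq:rec}
n_j\leq Qn_{j+1}+\frac{T_{j+1}}{k_j},\qquad T_j\leq T_{j+1}+3^jQn_{j+1}.
\end{equation}
Put $N_j=\max_{i\geq j}n_i/Q^{J-i}$. Iterating the second inequality gives
\[
T_{j+1}\leq2k_J+N_{j+1}\sum_{i=j+1}^{J-1}3^iQ^{J-i}\leq2k_J+3\cdot3^jQ^{J-j}N_{j+1}.
\]
Since $m\geq2$, we have $k_J/k_j\leq Q^{J-j}$ and $k_j\geq4^j$. The first inequality in \eqref{eq:rec} now yields $N_j\leq(1+3(3/4)^j)N_{j+1}+2$. The product $\prod_{j\geq0}(1+3(3/4)^j)$ converges, so $N_0=O(J)$.\qed

\section{PROOFS OF THE UPPER BOUNDS}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We first suppose that all subroutines are correct.

\textbf{Number of rounds.} Each call of level $J$ has $\|\ve\|_\infty\leq r_J$. By Lemma~\ref{lem:descent} and \eqref{eq:shift}, a successful round lowers $\Phi_\vo$ by at least
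\[
\tfrac12\theta k_J-2r_J\geq\tfrac13\theta k_J=\Theta(\epsilon).
\]
Since $\Phi_\vo\geq\inf f_0$ and $\Phi_\vo(\vx^{(0)})\leq\inf f_0+\Delta+O(\epsilon^2)$, there are $O(1/\epsilon)$ rounds.

\textbf{Regularity.} By Lemma~\ref{lem:descent} and \eqref{eq:shift}, the input point $\vx'$ of any call satisfies
\[
\Phi_\vo(\vx')\leq\Phi_\vo(\vx^{(0)})+2\sum_{i\leq J}r_i\leq\inf f_0+\Delta+1,
\]
because $\sum_ir_i=O(2^J\epsilon^2)=o(1)$. Hence $g(\vx')\leq(\Delta+1)/\beta\leq v_0$. Every input point other than $\vx^{(0)}$ was returned by a probe at an earlier input point, at distance at most $\tau$. Lemma~\ref{lem:regular}(a) and induction show that all input points are regular.

\textbf{The output.} We claim that each $C_j$ is a failed call whose offset $\ve$ satisfies $\|\ve\|_\infty\leq r_j$. This holds for $j=J$. Assume it for some $j\geq1$, and consider a coordinate $i$. If $s_ie_i\leq0$, then $|e_i+r_js_i/2|\leq r_j/2$. If $s_ie_i>0$, then $s_i\tilde e_i\leq0$ and $|\tilde e_i-e_i|\leq\eta_j$ force $|e_i|\leq\eta_j$. In both cases, $|e_i+r_js_i/2|\leq r_j/2+\eta_j$. By \eqref{eq:child}, the failed call $C_{j-1}$ has an offset of norm at most $r_j/2+2\eta_j=r_{j-1}$. This proves the claim.

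Thus $C_0$ is a stuck probe at a point $\vx$, with $\|\ve\|_\infty\leq r_0$. By \eqref{eq:shift}, $\Gamma_\vo(\vx)\leq4\theta+2r_0\leq5\theta$. Lemma~\ref{lem:regular}(b) shows that $\vx$ is feasible and nearly $\epsilon$-stationary.

\textbf{Cost.} Recall that $2^J=\Theta(\epsilon^{-2/(m+2)})$. Each call of level $j-1$ is preceded by one run of $\Diff$ over a distance of at most $k_j\tau$. This run costs
\[
\tilde O(k_j^2\tau^2/\eta_j^2)=\tilde O(2^{mj}\epsilon^{-2}).
\]
By Lemma~\ref{lem:count}, all runs of $\Diff$ and $\Probe$ in one round cost $\tilde O(2^{mJ}\epsilon^{-2})=\tilde O(\epsilon^{-4+4/(m+2)})$. The run of $\Val$ that opens the round costs $\tilde O(4^{-J}\epsilon^{-4})$, which is of the same order. All rounds together cost $\tilde O(\epsilon^{-5+4/(m+2)})$. The final loop costs $\tilde O(\sum_j\eta_j^{-2})=\tilde O(\epsilon^{-4})$, which is no larger.

\textbf{Probability.} As long as no subroutine has erred, at most $O(J2^{mJ}/\epsilon)$ subroutines can have been started. This is at most $\epsilon^{-3}$ for small $\epsilon$. Each errs with conditional probability at most $\delta\epsilon^3$, so an error occurs with probability at most $\delta$.\qed

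\subsection{Proof of Theorem~\ref{thm:reuse}}
\label{app:reuse}
Set $k_j=4^j$ and $J=\lceil\frac12\log_2(1/\epsilon)\rceil$, and define $r_j,\eta_j$ as before. Modify $\Search_j$ for $j\geq1$ as follows. For each $\vs$, run a separate branch that starts from $\vy=\vx$. The branch makes up to four consecutive subcalls with guesses as in line~\ref{line:guess}. It moves to the returned point after each success and stops at the first failure. If some branch has four successes, return its last point with $t=4^j$. Otherwise return $(\vx,0)$, and record the failed subcall of branch $\vs$ as the $\vs$-child.

Every kept subcall has $t'=4^{j-1}\geq3^{j-1}$, so the proof of Lemma~\ref{lem:descent} applies to each branch. The first three parts of the proof of Theorem~\ref{thm:main} are then unchanged.

Give each call an \emph{address}, consisting of its round and the sequence of positions in $\{1,2,3,4\}$ that leads to it from level $J$. Sign vectors are not part of the address. All runs of $\Diff$ that precede calls with the same address use one batch of samples. Likewise, all probes with the same address use one batch. Distinct batches are independent, and $\Val$ always uses fresh samples.

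Order the batches depth-first by address, with the batch for $\Diff$ placed before those used inside the call. The input of each subroutine depends only on earlier batches. Conditionally on these, Lemma~\ref{lem:sub} applies to each run separately. There are $O(2^{(m+2)J}/\epsilon)=O(\epsilon^{-2-m/2})$ runs in the first $O(1/\epsilon)$ rounds, so a union bound with $\delta'=\delta\epsilon^{m+3}$ suffices.

In one round, level $j-1$ has $4^{J-j+1}$ addresses. Each needs a batch of size $\tilde O(16^j\tau^2/\eta_j^2)=\tilde O(4^j\epsilon^{-2})$ for $\Diff$. The probes need $\tilde O(4^J\epsilon^{-2})$ samples, and $\Val$ needs $\tilde O(4^{-J}\epsilon^{-4})$. A round thus uses $\tilde O(\epsilon^{-3})$ samples. All rounds and the final loop use $\tilde O(\epsilon^{-4})$. At most $2^{mJ}=O(\epsilon^{-m/2})$ calls share an address, which bounds the number of evaluations of each sample.\qed

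\section{PROOFS OF THE LOWER BOUNDS}

\subsection{Proof of Theorem~\ref{thm:auclower}}
\label{app:auclower}
\textbf{The distributions.} Let $t>0$ be small and $\vartheta\in\{t,-t\}$. Put
\[
\vb=\sin t\,(-\sin\vartheta,\cos\vartheta),\qquad\boldsymbol\mu_\gamma=(\tfrac14,0)+\tfrac\gamma2\vb.
\]
Let $\zeta$ and $\gamma$ be independent uniform signs. If $\zeta=-1$, set $\vxi=\vo$. If $\zeta=1$, let $\vxi$ be plus or minus the $j$th coordinate vector with probability $\frac14\pm\frac12\mu_{\gamma,j}$, for $j=1,2$. A positive point in group $\gamma$ then has mean $\boldsymbol\mu_\gamma$ and second moment matrix $I/2$. The pairwise form becomes
\[
f_0(\vw)=\tfrac14\|\vw\|^2-\tfrac14w_1+\tfrac12,\qquad g_{1,2}(\vw)=\tfrac12\|\vw\|^2\pm\vb^\top\vw-\tfrac1{32}.
\]
By \eqref{eq:Q}, the min-max form adds squares of linear functions. In both forms, the functions are convex and $g(\vo)=-\kappa$. Assumptions~\ref{as:wc} and~\ref{as:oracle} hold with $\rho=0$, $\vx^{(0)}=\vo$ and absolute constants. Convexity gives $g((1-s)\vx)\leq(1-s)g(\vx)-s\kappa$. Since $\X$ is bounded, a small constant $s>0$ depending on $\hat\rho$ verifies Assumption~\ref{as:slater}.

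\textbf{The solutions.} Let $\vw^*=\frac14(\cos\vartheta,\sin\vartheta)$. In the min-max form, extend it to $\vx^*$ by setting each auxiliary variable to its conditional mean in \eqref{eq:Q}. In the pairwise form, let $\vx^*=\vw^*$. Both constraints are active at $\vx^*$. The gradient of $f_0+\lambda_1g_1+\lambda_2g_2$ vanishes there when
\[
\lambda_1+\lambda_2=\cos t-\tfrac12,\qquad\lambda_1-\lambda_2=-\tfrac14\operatorname{sign}\vartheta.
\]
For small $t$, both multipliers exceed $1/10$. This Lagrangian is then a quadratic whose Hessian is bounded below by an absolute positive constant. Indeed, its quadratic part is at least $\frac14\|\vw\|^2$ plus $\frac1{20}$ times the squared deviations of the auxiliary variables from bounded linear functions of $\vw$. Hence, for an absolute constant $c_0>0$,
\begin{equation}
\label{eq:growth}
f_0(\vy)\geq f_0(\vx^*)+c_0\|\vy-\vx^*\|^2\quad\text{for every feasible }\vy.
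\end{equation}

Let $\vx$ be nearly $\epsilon$-stationary. The point $\widehat\vx$ is feasible. For a small constant $s$, the point $(1-s)\widehat\vx$ satisfies the constraints of \eqref{eq:prox} with a constant margin. Thus \eqref{eq:prox} has bounded multipliers $\hat\lambda_i$. Let $\widehat\cL=f_0+\sum_i\hat\lambda_ig_i$. Convexity, the optimality condition of \eqref{eq:prox} and complementarity give
\[
f_0(\vx^*)=\widehat\cL(\vx^*)\geq\widehat\cL(\widehat\vx)-C\epsilon\|\widehat\vx-\vx^*\|\geq f_0(\widehat\vx)-C\epsilon^2-C\epsilon\|\widehat\vx-\vx^*\|.
\]
Together with \eqref{eq:growth}, this implies $\|\vx-\vx^*\|\leq C_1\epsilon$, where $C$ and $C_1$ depend only on $\hat\rho$.

\textbf{Testing.} We finish with Le Cam's two-point argument. Choose $\sin t=5C_1\epsilon$. The two points $\vw^*$ are at distance $\frac12\sin t>2C_1\epsilon$, so a nearly $\epsilon$-stationary point determines $\vartheta$. The two vectors $\vb$ are at distance $2\sin^2t=O(\epsilon^2)$. The two distributions have the same ten atoms, each with probability bounded below. Their Kullback--Leibler divergence is therefore $O(\epsilon^4)$. By Pinsker's inequality, the laws of $n$ data points are at total variation distance $O(\sqrt{n}\,\epsilon^2)$. Success with probability $2/3$ under both requires a distance of at least $1/3$, so $n=\Omega(\epsilon^{-4})$.\qed

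\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
The instance is a chain of about $1/\epsilon$ gates. Each gate opens at a location encoded in the constraint values, so an algorithm must either estimate these values or try many locations. The notation below is local to this subsection.

\textbf{The instance.} Let $a=C_0\epsilon$, where $C_0$ depends on $m$ and $\hat\rho$ and is chosen later. Put $K=\lceil1/a\rceil$ and $r=\lceil a^{-2/(m+2)}\rceil$. Fix disjoint translates $S_0,\dots,S_K$ of $\{1,\dots,r\}^m$ inside $\{1,\dots,r\lceil(K+1)^{1/m}\rceil\}^m$, and fix one point $\bar\vp_k\in S_k$ for each $k$. Because $m\geq3$,
\[
\varrho:=a^2r\lceil(K+1)^{1/m}\rceil=O\big(a^{2-\frac2{m+2}-\frac1m}\big)=o(a).
\]
Draw $\vp_k$ uniformly from $S_k$ for $0\leq k\leq K$. Draw $\vv_1,\dots,\vv_K$ uniformly from the unit sphere of $\R^D$, where $D$ is chosen later. All draws are independent.

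The variable is $\vx=(\vu,\vz,\vw_1,\dots,\vw_K)$, where $\vu,\vz\in\R^m$ and each $\vw_k$ lies in the unit ball of $\R^D$. Write $y_0=1$ and $y_k=\vv_k^\top\vw_k\in[-1,1]$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, and set
\[
\psi(t)=\int_0^t\chi(3s)\,ds,\qquad\phi(t)=t\big(1-\chi(|t|)\big),\qquad B(\vz)=\prod_{i=1}^m\big(1-\chi(2|z_i|)\big).
\]
Then $|\phi|\leq1$ and $\phi'\leq1$. Also $B(\vz)=1$ for $\|\vz\|_\infty\leq\frac18$ and $B(\vz)=0$ for $\|\vz\|_\infty\geq\frac38$. Let $A=1+2\max_i\sup|\partial_iB|$, and define
\begin{align*}
U&=-a\sum_{k=1}^K\Big\{\psi(y_k)+\chi(y_{k-1})\Big[2+y_k-a\phi(y_k/a)\big(1-B(\vz/a-\vp_{k-1})\big)\Big]\Big\},\\
\vb&=a^2\sum_{k=0}^K\vp_k\,\chi(y_k)\prod_{i>k}\big(1-\chi(y_i)\big),\\
f_0&=2A\|\vu+\mathbf 1\|_1+A\|\vu-a\vz\|_1+U,\qquad\vg=(g_1,\dots,g_m)=\vb-\vu.
\end{align*}

\textbf{Assumptions~\ref{as:wc} and~\ref{as:slater}.} As a function of $(y_{k-1},y_k,\vz)$, each of the $K$ terms of $U$ has value and first derivatives $O(a)$ and second derivatives $O(1)$. Each $y_k$ occurs in at most two terms. The $\vp_k$ are distinct lattice points, so near any point at most one term depends on $\vz$. Hence $U$ has bounded value, gradient and Hessian, and $|\partial_{z_i}U|\leq Aa/2$.

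The vector $\vb$ is a convex combination of the $a^2\vp_k$, so $0\leq b_i\leq\varrho$. It is affine in each of the numbers $\chi(y_k)\in[0,1]$ separately. Its first and second partial derivatives in the $y_k$ are therefore $O(\varrho)$, and its gradients and Hessians have norm $O(K\varrho)=o(1)$.

It follows that Assumption~\ref{as:wc} holds, with constants depending only on $m$, for the starting point with $\vu=\mathbf1$ and all other blocks zero. Adding $1/(m\hat\rho)$ to every $u_i$ verifies Assumption~\ref{as:slater} with $\nu=1/(4m\hat\rho)$.

\textbf{A nearly $\epsilon$-stationary point has $y_K>1/2$.} Let $\|\widehat\vx-\vx\|\leq\epsilon$. Slightly increasing all $\hat u_i$ gives a Slater point of \eqref{eq:prox}, so multipliers $\lambda_i\geq0$ exist. Let $\Lambda=\sum_i\lambda_i$. All functions in this step are evaluated at $\widehat\vx$. Feasibility gives $\hat u_i\geq0$. The optimality conditions in $\vu$ and $\vz$ thus read
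\[
|2A+As_i-\lambda_i|\leq\hat\rho(1+\Lambda)\epsilon,\qquad|\partial_{z_i}U-Aas_i|\leq\hat\rho(1+\Lambda)\epsilon,
\]
where $s_i$ is a subgradient of $|\cdot|$ at $\hat u_i-a\hat z_i$. Summing the first condition over $i$ gives $\Lambda\leq6mA+1$ for small $\epsilon$. Put $C=\hat\rho(6mA+2)$ and choose $C_0=\max\{16C,2\sqrt{\hat\rho}\}$.

The first condition now gives $\lambda_i>0$, so $\hat u_i=b_i+\frac{\hat\rho}2\|\widehat\vx-\vx\|^2$. The second gives $|s_i|<1$, so $\hat u_i=a\hat z_i$. Consequently,
\begin{equation}
\label{eq:locked}
\|\widehat\vz/a-\vb/a^2\|_\infty\leq\frac{\hat\rho}{2C_0^2}\leq\frac18.
\end{equation}
Testing the optimality condition in $\vw_k$ against the direction $\vv_k-\widehat\vw_k$ gives
\[
\Big(\partial_{y_k}U+\sum_i\lambda_i\partial_{y_k}b_i\Big)(1-\hat y_k)\geq-2C\epsilon.
\]
Since $8C\epsilon\leq a/2$ and $\varrho=o(a)$, we conclude that
\begin{equation}
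\label{eq:flat}
\hat y_k\leq\tfrac34\quad\Longrightarrow\quad-\partial_{y_k}U<a.
\end{equation}
On the other hand, the square brackets in $U$ are nonnegative and $\chi'\geq0$, so
\begin{equation}
\label{eq:slope}
-\partial_{y_k}U\geq a\psi'(\hat y_k)+a\chi(\hat y_{k-1})\Big[1-\phi'(\hat y_k/a)\big(1-B(\widehat\vz/a-\vp_{k-1})\big)\Big].
\end{equation}
Both terms on the right are nonnegative. As $\psi'=1$ on $[\frac14,\frac34]$, no $\hat y_k$ lies in this interval. Let $j\geq0$ be the last index with $\hat y_j>\frac34$. All later $\hat y_k$ are below $\frac14$, so $\vb=a^2\vp_j$. By \eqref{eq:locked}, $B(\widehat\vz/a-\vp_j)=1$. If $j<K$, then \eqref{eq:slope} with $k=j+1$ contradicts \eqref{eq:flat}. Hence $\hat y_K>\frac34$ and $y_K>\frac12$.

\textbf{The oracle.} For a query $\vx$, let $j\geq0$ be the last index with $|y_j|\geq a/4$. Near $\vx$, every $k>j$ has $\chi(y_k)=\psi(y_k)=0$ and $a\phi(y_k/a)=y_k$. Thus, near $\vx$,
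\[
f_0=\bar f_j+E_j,\quad E_j=-a\chi(y_j)\,y_{j+1}B(\vz/a-\vp_j),\qquad
\vg=\bar\vg_j+\mathbf E_j',\quad\mathbf E_j'=a^2\chi(y_j)(\vp_j-\bar\vp_j),
\]
with $E_K=0$. Here $\bar f_j$ is $f_0$ with $y_k$ set to $0$ for all $k>j$. The map $\bar\vg_j$ is $\vg$ with the same substitution and with $\bar\vp_j$ in place of $\vp_j$. Both are determined by $\vv_1,\dots,\vv_j$ and $\vp_0,\dots,\vp_{j-1}$.

The oracle draws independent Bernoulli variables $\xi$ and $\xi'$ with means $a^2$ and $a^4r^2$. It returns the values and gradients at $\vx$ of
\begin{equation}
\label{eq:answer}
\bar f_j+\frac\xi{a^2}E_j\qquad\text{and}\qquad\bar\vg_j+\frac{\xi'}{a^4r^2}\mathbf E_j',
\end{equation}
with a fixed choice of subgradient for $|\cdot|$. These estimates are unbiased. Since $|y_{j+1}|<a/4$, the value and gradient of $E_j$ at $\vx$ are $O(a)$. Those of $\mathbf E_j'$ are $O(a^2r)$. All variances are therefore $O(1)$, and Assumption~\ref{as:oracle} holds.

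\textbf{A simulated run.} Let $n=\lfloor a^{-4+4/(m+2)}/80\rfloor$ and $T=\lfloor nK/2\rfloor=\Theta(\epsilon^{-5+4/(m+2)})$. Consider an algorithm that makes $T$ queries, and regard its output as query $T+1$.

We run it against a simulator that keeps a \emph{stage} $s$, initially $0$. The simulator answers by \eqref{eq:answer}, but takes $j$ to be the last index not exceeding $s$ with $|y_j|\geq a/4$. After answering, if $s<K$, it increases $s$ by one when
\begin{equation}
\label{eq:advance}
\xi'=1,\qquad\text{or}\qquad\xi=1\ \text{ and }\ \|\vz/a-\vp_s\|_\infty<\tfrac12.
\end{equation}
An answer at stage $s$ involves only $\vv_1,\dots,\vv_{s+1}$ and $\vp_0,\dots,\vp_s$. If the stage does not advance, the terms $E_s$ and $\mathbf E_s'$ contribute nothing, and the answer involves neither $\vv_{s+1}$ nor $\vp_s$.

The event that a given query is made at a stage below $k$ is thus determined by variables independent of $\vv_k$. On that event, so is the query. By Chebyshev's inequality, the query is made at a stage below $k$ and has $|y_k|\geq a/4$ with probability at most $16/(Da^2)$. Choose $D\geq128K(T+1)/a^2$. With probability at least $7/8$, this happens for no query and no $k$. The simulated run then coincides with the real run that uses the same random variables.

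It remains to bound the speed of the simulated run. When stage $s$ begins, $\vp_s$ is independent of the past. Condition on the other hidden variables, the algorithm's randomness and all Bernoulli variables. Until the stage advances, the queries agree with those obtained by deleting $E_s$ and $\mathbf E_s'$ from the answers. The latter queries do not depend on $\vp_s$, and each meets the distance condition in \eqref{eq:advance} for at most one of its $r^m$ values. Averaging over the next $n$ pairs $(\xi,\xi')$, stage $s$ is reached and ends within $n$ queries with probability at most
\[
n\big(a^4r^2+a^2r^{-m}\big)\leq5n\,a^{4-4/(m+2)}\leq\tfrac1{16}.
\]
If stage $K$ is reached within $T$ queries, then at least $K/2$ stages end within $n$ queries. By Markov's inequality, this has probability at most $1/8$.

Hence, with probability at least $3/4$, the real output has $|y_K|<a/4$ and is not nearly $\epsilon$-stationary. Averaging over the hidden variables gives a fixed instance with the same property.\qed

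\end{document}
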